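\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\En}{\mathsf{H}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bT}{\mathbf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{The Memory Threshold for Recursive Point Process Regression with Lagged Stimuli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much memory a recursive estimator of a time-varying receptive field needs in order to improve on filters of nearly linear size. Spikes follow a logistic model driven by $I$ lags of $J$ Gaussian stimulus channels. There are $M=IJ$ parameters, $O(M)$ time bins, and $J\gg\log^2M$. We construct a filter with $O(M\log^2M)$ bits of state and prove that, as its time grid is refined, it is asymptotically optimal among all algorithms with $o(JM)$ bits, whatever their running time. Optimality holds with the exact constant, for the mean square error at every time and for the predictive log-likelihood. Under a covariance condition on the prior, the result allows temporally correlated stimuli and dependence across lags and over time. For white stimuli and independent sparse coefficients, the optimal error is given by a scalar differential equation, and $cJM$ bits give a strictly smaller error for every $c>0$. The threshold is therefore of order exactly $JM$. For a square spectrotemporal receptive field this is $M^{3/2}$.
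\end{abstract}

\section{Introduction}

A neuron in the auditory cortex is commonly described by its spectrotemporal receptive field, an array of weights indexed by $J$ frequency channels and $I$ time lags \cite{depireux}. These $M=IJ$ weights change with behavior \cite{fritz} and have to be tracked from spikes as they arrive. The available filters resemble either the LMS algorithm, which stores $O(M)$ numbers, or the RLS algorithm, which stores an $M\times M$ matrix \cite{brown,eden}. Sheikhattar, Fritz, Shamma and Babadi \cite{source} built a sparse filter of each kind, $\ell_1$-PPF$_0$ and $\ell_1$-PPF$_1$. They identified the underlying obstacle: old innovations ought to be re-evaluated at the newest estimate, and a recursive filter no longer has the data to do so. Their theorem concerns the batch maximizer of a penalized likelihood in a stationary environment, while their simulations suggest that the expensive correction is needed for a good fit. This raises two questions. How well can a filter with little memory track? How much memory does it take to do better?

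On the algorithmic side, Bayesian online learning \cite{kinouchi,opper} gives filters with linear memory whose learning curves can be computed for static parameters and independent covariates. Rossi, Kabashima and Inoue \cite{rossi} derived the curve for sparse signals. Manoel et al.\ \cite{manoel} analyzed its mini-batch version and the best procedure among those that retain only coordinatewise marginals. Montanari and Wu \cite{montanari} identified optimal first-order methods. These optimality statements restrict the form of the algorithm.

Lower bounds that restrict only the memory come from communication arguments \cite{steinhardt} and from the method of Raz \cite{raz}. For nearly noiseless Gaussian regression, Sharan, Sidford and Valiant \cite{ssv} showed that subquadratic memory forces $\Omega(M\log\log(1/\epsilon))$ samples for a small error $\epsilon$. In the noiseless case this was recently raised to $\Omega(M\log(1/\epsilon))$ \cite{openai}. These bounds give orders of magnitude, and they use the independence of successive covariates. With lagged stimuli, only $J$ of the $M$ covariates are new in each bin.

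In this paper we answer both questions for lagged stimuli. Theorem~\ref{thm:opt} exhibits one filter of nearly linear size that no algorithm with $o(JM)$ bits can beat. It reverse-correlates the stimulus with the score of a latent Gaussian process, which accounts for the temporal correlation of the filter's own prediction errors. Theorem~\ref{thm:sharp} evaluates the optimal error for sparse receptive fields under white noise, and shows that any constant multiple of $JM$ bits suffices to improve on it. The improvement comes from re-evaluating old innovations, the operation singled out in \cite{source}.

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:main} constructs the filter and states the theorems. Section~\ref{sec:app} gives applications, and Section~\ref{sec:conc} concludes. The proofs are in Appendices~\ref{app:aux}--\ref{app:sharp}.

\section{Preliminaries and Problem Definition}\label{sec:prelim}

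We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. A prime denotes transposition, and $A_+$ is the positive part of a symmetric matrix. Entropy, mutual information and relative entropy, in nats, are $\En$, $\MI$ and $\KL$.

Let $e_{t,j}$, $t\in\mathbb Z$, $1\le j\le J$, be independent standard Gaussian variables. The stimulus and the covariate vector are
\[
s_{t,j}=\sum_{u=0}^q h_u e_{t-u,j},\qquad x_t=(s_{t-l,j})_{0\le l<I,\ 1\le j\le J}\in\R^M,
\]
where the kernel is normalized so that $\sum_u|h_u|\le1$. Given a parameter $\omega_t\in\R^M$, the spike in bin $t$ is
\[
n_t=\mathbf 1\{U_t\le\phi(z_t)\},\qquad z_t=x_t'\omega_t/\sqrt M,\qquad \phi(z)=\operatorname{logit}^{-1}(\mu+z),
\]
with independent uniform variables $U_t$ on $[0,1]$ and a known baseline $\mu$. For vectors $n$ and $z$, put $p(n|z)=\prod_t\phi(z_t)^{n_t}(1-\phi(z_t))^{1-n_t}$. Then
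\begin{equation}\label{eq:hess}
\nabla_z\log p=n-\phi(z),\qquad -\tfrac14\Id\preceq\nabla_z^2\log p\preceq0 .
\end{equation}

As in \cite{source}, the parameter is constant on each of $K$ windows. Window $i$ consists of the bins $\lfloor(i-1)wM\rfloor<t\le\lfloor iwM\rfloor$. Let $\Omega_j\in\R^{KI}$ list the weights of channel $j$ in all windows. We take $\Omega_1,\dots,\Omega_J$ to be i.i.d.\ with a known law $\rho$, independent of the $e_{t,j}$ and $U_t$, and write $\Omega=(\Omega_j)_j$. The law $\rho$ describes sparsity, dependence across lags, and plasticity. We let $M\to\infty$ with $K,w,\mu,h$ fixed, while $I$, $J$ and $\rho$ may depend on $M$.

An \emph{$S$-bit filter} has a state $Z_t\in\{0,1\}^S$ that is a function of $(Z_{t-1},x_t,n_t)$, starting from a fixed $Z_0$. Its estimate $\widehat\omega_t$ is a function of $Z_t$. Its forecast $\widehat p_t$, a distribution on $\{0,1\}$, is a function of $(Z_{t-1},x_t)$. These functions are arbitrary measurable maps, and may depend on $t$, on the model and on an independent random seed. In particular, the delay line holding $x_t$ is free. We measure performance by
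\[
\MSE_t=\frac1M\E|\widehat\omega_t-\omega_t|^2,\qquad \mathcal L=\sum_{t=1}^{\lfloor KwM\rfloor}\E\log\widehat p_t(n_t).
\]
The problem is \emph{to find the best performance of an $S$-bit filter, and the order of $S$ at which it begins to exceed that of filters of nearly linear size.}

\section{Main Results}\label{sec:main}

\subsection{The Reverse-Correlation Point Process Filter}

Fix a grid $0=\alpha_0<\dots<\alpha_R=Kw$ containing the multiples of $w$. Put
\[
\delta_k=\alpha_k-\alpha_{k-1},\qquad \Delta=\sum_{k=1}^R\delta_k^2,\qquad t_k=\lfloor\alpha_kM\rfloor .
\]
\emph{Block} $k$ consists of the bins $t_{k-1}<t\le t_k$. The parameter on this block is denoted by $\theta_k$, and its part in channel $j$ by $\theta_{k,j}\in\R^I$. We omit $k$ when the block is understood. An $I\times I$ matrix acts on $\R^M$ channel by channel.

Call $e_{t,j}$ a \emph{boundary variable} if $t_k-I-q<t\le t_k$ for some $k\ge0$. A bin is \emph{used} if its covariate involves no boundary variable. Block $k$ has $N=\delta_kM+O(I)$ used bins, which are consecutive. Let $n\in\{0,1\}^N$ be their spikes and $X=[X_1\cdots X_J]$ their $N\times M$ covariate matrix. This matrix is a linear function of the vector $e=(e^1,\dots,e^J)$ of non-boundary variables of the block. For $a\in\R^I$ and $g\in\R^N$, define deterministic matrices $T_a$ and $H_g$, the same for every $j$, by
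\begin{equation}\label{eq:TH}
T_ae^j=X_ja/\sqrt M,\qquad H_ge^j=X_j'g/\sqrt M,\qquad\text{so that}\quad T_a'g=H_g'a .
\end{equation}
For $u\in\R^M$ put $T_u=[T_{u_1}\cdots T_{u_J}]$, so that $T_ue=Xu/\sqrt M$. Divide the used bins into consecutive \emph{runs} of length $(I+q)\lceil\log M\rceil$, the last possibly shorter. For a matrix $A$ indexed by bins, let $[A]$ be obtained by setting to zero the entries that link different runs.

The filter uses deterministic matrices $\Sigma_k$ and $\Lambda_k$, defined recursively through two auxiliary models.

\smallskip
\noindent\textit{\textbf{Channel model.}} Draw one trajectory $\Omega_1\sim\rho$ and observe
\begin{equation}\label{eq:chan}
Y_{i,1}=\Lambda_i\theta_{i,1}+\zeta_{i,1},\qquad \zeta_{i,1}\sim\cN(0,\Lambda_i)\ \text{independent},\qquad i<k .
\end{equation}
Let $m$ be the posterior mean of $\theta_{k,1}$, and let $r=\theta_{k,1}-m$. Set
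\begin{equation}\label{eq:cov}
V_k=\E rr',\qquad v_k=\frac{\tr V_k}{I},\qquad \Sigma_k=J[\E T_rT_r'],\qquad Q_k=J[\E T_mT_m'].
\end{equation}

\noindent\textit{\textbf{Latent model.}} Draw $\hat z\sim\cN(0,Q_k)$, independently $z-\hat z\sim\cN(0,\Sigma_k)$, and then $n\sim p(\cdot|z)$. With $\xi$ standard Gaussian, set
\begin{equation}\label{eq:score}
\bar p_k(n|\hat z)=\E_\xi\, p(n|\hat z+\Sigma_k^{1/2}\xi),\qquad
g_k(n,\hat z)=\nabla_{\hat z}\log\bar p_k(n|\hat z),\qquad
\Lambda_k=\E H_{g_k}H_{g_k}' .
\end{equation}
By \eqref{eq:hess}, $g_k=n-\E[\phi(z)\mid n,\hat z]$.

\smallskip
\noindent\textit{\textbf{The filter.}} The Reverse-Correlation Point Process Filter (RC-PPF) performs the following steps in block $k$.
\begin{enumerate}
\item From the stored vectors $b_1,\dots,b_{k-1}\in\R^M$, form $\pi_k=\bigotimes_j\pi_{k,j}$, where
\[
\pi_{k,j}(d\Omega_j)\propto\rho(d\Omega_j)\exp\sum_{i<k}\Big(b_{i,j}'\theta_{i,j}-\tfrac12\theta_{i,j}'\Lambda_i\theta_{i,j}\Big).
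\]
Throughout the block, output the mean $m_k$ of $\theta_k$ under $\pi_k$.
\item Compute $\hat z=Xm_k/\sqrt M$. At a used bin, forecast the spike by its conditional law under $\bar p_k(\cdot|\hat z)$ given the earlier spikes. This involves no future entries of $\hat z$. At other bins forecast $1/2$.
\item Store
\begin{equation}\label{eq:field}
b_k=X'g_k(n,\hat z)/\sqrt M+\Lambda_km_k .
\end{equation}
\end{enumerate}
Since $\Sigma_k$ is block diagonal, $\bar p_k$ factorizes over runs, and \eqref{eq:field} can be accumulated one run at a time. Only the sum of the $b_k$ in each window is needed. The state thus consists of $O(M\log M)$ numbers.

\subsection{Optimality Below the Threshold}

We make two assumptions.

1) $J/\log^2M\to\infty$. The number of lags is otherwise arbitrary.

2) The law $\rho$ is centered. There is a constant $B$, independent of $M$ and of the grid, such that for all $k\le R+1$ and $u\in\R^{KI}$ the measure
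\[
\rho(d\Omega_1)\exp\Big(u'\Omega_1-\tfrac12\sum_{i<k}\theta_{i,1}'\Lambda_i\theta_{i,1}\Big)
\]
is finite and, once normalized, has covariance at most $B^2\Id$. Section~\ref{sec:app} verifies this for three families of models.

\begin{thm}\label{thm:opt}
Under assumptions 1) and 2), there is a constant $C=C(B,K,w)$ such that the following hold for every fixed grid as $M\to\infty$.
\begin{enumerate}
\item[(i)] The RC-PPF can be implemented with $O(M\log^2M)$ bits. Its error in block $k$ is $v_k+o(1)$.
\item[(ii)] Every filter with $S=o(JM)$ bits satisfies, uniformly over the bins $t$ of block $k$,
\[
\MSE_t\ge v_k+\frac1{2M}\E|\widehat\omega_t-m_k|^2-C(\delta_k+\Delta)-o(1).
\]
\item[(iii)] Every such filter satisfies $\mathcal L\le\mathcal L_{\textup{RC-PPF}}+(C\Delta+o(1))M$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
See Appendices~\ref{app:se} and~\ref{app:opt}.
\end{IEEEproof}

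\textbf{Remarks.} First, $\Delta\le Kw\max_k\delta_k$, so the slack vanishes as the grid is refined. One filter is then optimal at all times and for both criteria. By (ii), any other optimal filter must produce essentially the same estimates.

Second, the optimal filter is in general not a coordinatewise or sample-by-sample rule. Correlation in the stimulus or across the lags of the receptive field enters through the off-diagonal entries of $\Sigma_k$. The weight given to bin $t$ in \eqref{eq:field} then depends on neighboring spikes, and the Toeplitz matrix $\Lambda_k$ couples the lags.

Third, the proof splits the information that a block carries about $\Omega$ into two parts. One part, about $\frac J2\tr(\Lambda_kV_k)$, is retained by $b_k$. Lemma~\ref{lem:forget} shows that every summary of $o(JM)$ bits loses the rest. The lemma tests the summary against $L$ samples from the posterior, which divides the effect of its $S$ bits by $L$. The samples probe $LN$ directions of a stimulus of dimension about $JN$, and behave almost independently while $L\ll J$. This is where $JM$ arises.

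\subsection{Exactness of the Threshold}

Consider the \emph{white model}: $q=0$, $h_0=1$, and the $M$ coefficient trajectories are i.i.d.\ copies of a fixed, bounded, centered vector $(\vartheta_1,\dots,\vartheta_K)$ with $\sigma_i^2=\E\vartheta_i^2>0$. Sparsity corresponds to an atom of $\vartheta_i$ at zero, and the support may change between windows.

Let $\mmse_i(\tau_1,\dots,\tau_i)$ be the minimum mean square error for $\vartheta_i$ given $\sqrt{\tau_l}\,\vartheta_l+\xi_l$, $l\le i$, with independent standard Gaussian $\xi_l$. For $0\le v\le\sigma_i^2$, let $\gamma_i(v)=\E g^2$ in the latent model with $N=1$, $\Sigma=v$ and $Q=\sigma_i^2-v$. In window $i$, keep $\tau_1,\dots,\tau_{i-1}$ at their final values and solve
\begin{equation}\label{eq:ode}
\frac{d\tau_i}{d\alpha}=\gamma_i(v(\alpha)),\qquad v(\alpha)=\mmse_i(\tau_1,\dots,\tau_{i-1},\tau_i(\alpha)),\qquad \tau_i((i-1)w)=0 .
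\end{equation}
Let $\mathcal E_M(S,\alpha)$ be the infimum of $\MSE_{\lfloor\alpha M\rfloor}$ over all filters with at most $S$ bits.

\begin{thm}\label{thm:sharp}
In the white model under assumption 1), let $\alpha\in(0,Kw)$ not be a multiple of $w$.
\begin{enumerate}
\item[(i)] There is a constant $C_0$ such that $\mathcal E_M(S,\alpha)\to v(\alpha)$ whenever $C_0M\log M\le S=o(JM)$.
\item[(ii)] For every $c>0$, $\ \limsup_M\mathcal E_M(cJM,\alpha)<v(\alpha)$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\textbf{Remarks.} In the white model the RC-PPF takes $O(M)$ operations per bin, if an evaluation of a fixed function of $O(K)$ variables counts as one operation. For $I=K=1$ it is the one-iteration mini-batch filter of \cite{manoel}, and \eqref{eq:ode} is the learning curve of \cite{rossi}. Theorem~\ref{thm:sharp} shows that this curve, extended to changing parameters, is the limit for all algorithms up to a memory of order exactly $M^2/I$. Thus lags leave the curve unchanged in this model, but divide the memory needed to beat it by $I$.

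\section{Applications}\label{sec:app}

\subsection{Receptive Field Models}

Assumption 2) holds in each of the following cases.

\textit{Sparse fields under white noise, with any number of lags.} In the white model, suppose that $\Lambda_1,\dots,\Lambda_{k-1}$ are multiples of the identity. The lags in \eqref{eq:chan} are then i.i.d., so for a block in window $i$ we have $\Sigma_k=v_k\Id$ and $Q_k=(\sigma_i^2-v_k)\Id$. The entries of $g_k$ in the latent model are therefore i.i.d.\ and centered, and
\begin{equation}\label{eq:scalar}
\Lambda_k=(N/M)\,\gamma_i(v_k)\,\Id .
\end{equation}
By induction, every measure in assumption 2) is a product over lags of laws on a fixed bounded subset of $\R^K$.

\textit{Arbitrary bounded fields with a bounded number of lags, under any stimulus kernel.} If $\rho$ is centered and supported in a ball of radius $B$, every tilt of it has covariance at most $B^2\Id$. This includes sparse combinations of temporal atoms, and group sparsity.

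\textit{Strongly log-concave priors, with any number of lags and any stimulus kernel.} Let $\rho$ be centered with density proportional to $\exp(-|\Omega_1|^2/(2B^2)-\psi(\Omega_1))$, where $\psi$ is convex. Then assumption 2) follows from \eqref{eq:poinc} below. The function $\psi$ may combine an $\ell_1$ penalty, a smoothness penalty across lags, and a total variation penalty across windows.

\subsection{Consequences for Filter Design}

Theorem~\ref{thm:opt} applies to $\ell_1$-PPF$_0$ \cite{source} and to the steepest descent filter \cite{brown}, with words of $O(\log M)$ bits and any choice of step size, forgetting factor and penalty. It also applies to every low-rank or sketched approximation of $\ell_1$-PPF$_1$ that stores $o(J/\log M)$ vectors of length $M$. None of these can improve on the RC-PPF in the limit.

For a static field in the white model, \eqref{eq:ode} gives the recording time required by the best filter with $o(JM)$ bits. To reach the error $\mmse_1(\tau)$ it needs
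\[
(1+o(1))\,M\int_0^\tau\frac{du}{\gamma_1(\mmse_1(u))}
\]
bins. For a square field, $I=J$, the error can first be lowered with order $M^{3/2}$ bits, far fewer than an $M\times M$ matrix occupies.

\section{Concluding Remarks}\label{sec:conc}

We identified the optimal recursive estimator with $o(JM)$ bits for a point process driven by lagged stimuli, and proved that the scale $JM$ is exact in the white model. The results are asymptotic. They assume independent Gaussian channels, a known prior, and a horizon proportional to $M$. They do not cover a bounded number of channels, where the whole record already fits in $O(M)$ numbers. Outside the white model we make no claim about the running time of the RC-PPF, or about a strict gain at $cJM$ bits. We also do not know whether assumption 2) holds for exactly sparse priors when the stimulus is correlated and $I\to\infty$.

\appendices

\section{Auxiliary Estimates}\label{app:aux}

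Below, $C$ denotes constants that do not depend on $M$ or on the grid. Terms written $o(\cdot)$ may depend on the grid. We use the following standard facts.
\begin{itemize}
\item Gaussian convolution preserves log-concavity. If $\xi$ has density proportional to $e^{-|\xi|^2/2-\psi(\xi)}$ with $\psi$ convex, then \cite{bl}
\begin{equation}\label{eq:poinc}
\Var f(\xi)\le\E|\nabla f(\xi)|^2 .
\end{equation}
\item For probability measures $\nu$ and $\pi$ \cite{blm},
\begin{equation}\label{eq:dv}
\E_\nu f\le\KL(\nu\|\pi)+\log\E_\pi e^f .
\end{equation}
\item For positive semidefinite matrices \cite{ps},
\begin{equation}\label{eq:ps}
\|A_1^{1/2}-A_2^{1/2}\|_F^2\le\|A_1-A_2\|_* .
\end{equation}
\item For a square-integrable vector $a$ and $Y_u=\sqrt u\,a+\xi$, with $\xi$ an independent standard Gaussian vector \cite{gsv},
\begin{equation}\label{eq:immse}
\frac{d}{du}\MI(a;Y_u)=\tfrac12\E|a-\E[a|Y_u]|^2 .
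\end{equation}
\end{itemize}

Write the $i$th column of $X$ as $E_ie$. Each $E_i$ has norm at most one and acts on a single channel, and $\Cov(x_t)\preceq\Id$. Hence
\begin{equation}\label{eq:basic}
\sum_{i=1}^ME_i'E_i\preceq I\cdot\Id,\qquad \|T_u\|_F^2\le\frac NM|u|^2,\qquad \|H_g\|_F^2\le\frac IM|g|^2 .
\end{equation}
The matrix $\sqrt M\,T_a$ is a submatrix of convolution by $h*a$. By assumption 2), the Fourier transform of $\theta_j$ has second moment at most $B^2I$ at each frequency. Parseval's identity gives $J\E T_{\theta_j}T_{\theta_j}'\preceq B^2\Id$. In \eqref{eq:cov} we have $\E[r|m]=0$, hence $\E T_rT_m'=0$, and therefore
\begin{equation}\label{eq:bdd}
\|\Sigma\|,\ \|Q\|,\ \|V\|\le B^2 .
\end{equation}

Assumption 2) bounds the Hessian of the log-Laplace transform of $\pi_k$. Consequently the mean of $\pi_k$ is a $B^2$-Lipschitz function of each $b_i$, and $r=\theta_k-m_k$ satisfies the hypothesis of the next lemma under $\pi=\pi_k$.

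\begin{lemma}\label{lem:transport}
Suppose $\E_\pi e^{u'r}\le e^{B^2|u|^2/2}$ for all $u$. For every probability measure $\nu$ and every $0\preceq A\preceq a\Id$,
\[
|\E_\nu r|^2\le2B^2\KL(\nu\|\pi),\qquad \E_\nu r'Ar\le4B^2a\,\KL(\nu\|\pi)+2B^2\tr A .
\]
\end{lemma}

\begin{IEEEproof}
For the first bound, apply \eqref{eq:dv} to $u'r$ and optimize over $u$. For the second, take $c=1/(4B^2a)$. Then
\[
\E_\pi e^{c\,r'Ar}=\E_\xi\E_\pi e^{\sqrt{2c}\,\xi'A^{1/2}r}\le\det\big(\Id-A/(2a)\big)^{-1/2}\le e^{\tr A/(2a)},
\]
and \eqref{eq:dv} applies again.
\end{IEEEproof}

\begin{lemma}\label{lem:op}
If the $e_{t,j}$ are replaced by i.i.d.\ centered variables with sub-Gaussian norm at most $\eta$, then $\E\|X\|^8\le C\eta^8M^4$.
\end{lemma}

\begin{IEEEproof}
By the triangle inequality we may take $s=e$. Add rows so that $I$ divides $N$, cut the rows into groups of $I$, and treat the odd and even groups separately. Each resulting matrix is an array of at most $CJ\times J$ independent $I\times I$ Toeplitz blocks. Embed each block in the circulant generated by its $2I-1$ entries. The discrete Fourier transform turns the enlarged array into a direct sum of $2I-1$ matrices of size at most $CJ\times J$. Within each summand the entries are independent and centered, with sub-Gaussian norm at most $C\eta\sqrt I$. Such a matrix has norm at most $C\eta\sqrt I(\sqrt J+x)$ with probability at least $1-4e^{-x^2}$, by \cite[Thm.~4.4.5]{vershynin} applied to its real and imaginary parts. A union bound finishes the proof, because $\log I=o(J)$.
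\end{IEEEproof}

For a function $f$ of the spikes, let $\partial_tf=f|_{n_t=1}-f|_{n_t=0}$. Let $\partial g$ be the matrix with columns $\partial_tg$.

\begin{lemma}\label{lem:score}
We have $-\frac14\Id\preceq\nabla^2_{\hat z}\log\bar p\preceq0$, $|g|\le\sqrt N$ and $\|\partial g\|\le C$. The map $G(z,\hat z)=\sum_np(n|z)g(n,\hat z)$ is $C$-Lipschitz. In the latent model, with $F=\E gg'$,
\begin{equation}\label{eq:bartlett}
\E g=0,\qquad \E\nabla_zG=F,\qquad \E\nabla_{\hat z}G=-F,\qquad \|\Lambda\|\le N/(4M).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Concavity is preserved by convolution. The Hessian of $\log\bar p$ is a posterior mean of $\nabla^2\log p$ plus a covariance matrix, so it is at least $-\frac14\Id$. The entries of $g$ lie in $[-1,1]$.

Fix $(n,\hat z)$ and work under the posterior law of $z=\hat z+\Sigma^{1/2}\xi$. By \eqref{eq:poinc} and \eqref{eq:bdd}, this law and all its linear tilts satisfy $\Var f(z)\le B^2\E|\nabla f|^2$. In particular $z_t$ is sub-Gaussian with variance proxy $B^2$. Flipping $n_t$ multiplies the posterior by $\chi_t=e^{\pm z_t}/\E e^{\pm z_t}$, and $\E\chi_t^2\le e^{2B^2}$. Thus, with suitable signs, for all $u,c\in\R^N$,
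\[
|u'(\partial g)c|=\Big|u'c-\Cov\Big(u'\phi(z),\sum_t\pm c_t\chi_t\Big)\Big|
\le|u||c|+\frac{B^2}4|u|\Big(\sum_tc_t^2\,\E\chi_t^2\Big)^{1/2}\le C|u||c| .
\]
The Jacobian of $G$ in $z$ is an average of $\partial g$ times a diagonal matrix with entries in $[0,\frac14]$. Its Jacobian in $\hat z$ is an average of $\nabla^2\log\bar p$. So $G$ is Lipschitz.

In the latent model $n$ has law $\bar p(\cdot|\hat z)$ given $\hat z$. The score identities give $\E g=0$ and $F=-\E\nabla^2\log\bar p\preceq\frac14\Id$. Also $\E\nabla_zG=\E\,g(n-\phi(z))'=F$, by conditioning on $(n,\hat z)$. Finally $a'\Lambda a=\tr(T_a'FT_a)\le N|a|^2/(4M)$ by \eqref{eq:TH} and \eqref{eq:basic}.
\end{IEEEproof}

\section{Analysis of the RC-PPF}\label{app:se}

We use Gaussian conditioning, as in the analysis of approximate message passing \cite{bolthausen,bayati}; see \cite{daniels} for state evolution with convolutional designs. The \emph{randomness of a block} means its vector $e$ together with the $U_t$ of its used bins. The next lemma treats two estimates at once, as needed in Appendix~\ref{app:sharp}. Superscripts label the estimates.

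\begin{lemma}\label{lem:block}
Let $\cF$ be a $\sigma$-field that determines $\Omega$ and is independent of the randomness of a given block. Let $m^1,m^2\in\R^M$, possibly equal, be $\cF$-measurable. Suppose that $(\theta_j,m_j^1,m_j^2)$ are i.i.d.\ over $j$ and $\E[\theta_j|m_j^a]=m_j^a$. Define $\Sigma^a,g^a,\Lambda^a$ from the law of $(\theta_j,m_j^a)$ by \eqref{eq:cov}--\eqref{eq:score}, and $b^a$ by \eqref{eq:field} with the estimate $m^a$.

Using additional independent randomness, one can construct centered jointly Gaussian pairs $(\zeta_j^1,\zeta_j^2)$, i.i.d.\ over $j$ and independent of $\cF$, with $\Cov\zeta_j^a=\Lambda^a$, such that for each $a$ (omitted from the notation) and $r=\theta-m$,
\[
\E|b-\Lambda\theta-\zeta|^2=o(M),\qquad \E\|H_gH_g'-\Lambda\|_*=o(I),\qquad \E\|T_rT_r'-\Sigma\|_*=o(M).
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: covariances.} Stack $T_\theta,T_{m^1},T_{m^2}$ into $\bT=[\bT_1\cdots\bT_J]$. Given $\cF$, the vector $(z,\hat z^1,\hat z^2)=\bT e$ is Gaussian with covariance $\Gamma_*=\sum_j\bT_j\bT_j'$. Put $\Gamma=[\E\Gamma_*]$. Under $\cN(0,\Gamma)$, each pair $(z,\hat z^a)$ has the law prescribed by its latent model.

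The Fourier transform of $\theta_j$ has degree less than $I$, so its supremum is at most twice its maximum on a grid of $O(I)$ points. At each point it has sub-Gaussian norm at most $C\sqrt I$. With Jensen's inequality for $m^a_j$, this gives $\E\|\bT_j\|^4\le C\log^2M/J^2$. Hence $\beta=1+\|\bT\|^2$ satisfies $\E\beta\le C\log M$. By independence over $j$,
\[
\E\|\Gamma_*-\E\Gamma_*\|_F^2\le3NJ\,\E\|\bT_1\|^4=o(N).
\]
The matrix $\E\Gamma_*$ has bounded norm and links only bins at distance less than $I+q$. Thus $\E\Gamma_*-\Gamma$ has bounded norm and $O(N/\log M)$ nonzero rows. It follows that $\E\|\Gamma_*-\Gamma\|_*=o(M)$, which implies the third assertion. By \eqref{eq:ps},
\[
d:=\|\Gamma_*^{1/2}-\Gamma^{1/2}\|_F\quad\text{satisfies}\quad \E d^2=o(M).
\]
Below, a subscript $\cF$ denotes conditioning on $\cF$.

\emph{Step 2: means.} Fix $a$ and view $G$ as a function on $\R^{3N}$. Let $\dot G_*$ and $\dot G$ be its mean Jacobians under $\cN(0,\Gamma_*)$ and $\cN(0,\Gamma)$. Couple these laws as $\Gamma_*^{1/2}\xi$ and $\Gamma^{1/2}\xi$. Lemma~\ref{lem:score} gives $|\E_\cF g|\le Cd$. Gaussian integration by parts and Bessel's inequality give
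\[
\|\dot G_*\Gamma_*^{1/2}-\dot G\Gamma^{1/2}\|_F=\big\|\E_\xi\big(G(\Gamma_*^{1/2}\xi)-G(\Gamma^{1/2}\xi)\big)\xi'\big\|_F\le Cd .
\]
Hence $\|(\dot G_*-\dot G)\bT\|_F=\|(\dot G_*-\dot G)\Gamma_*^{1/2}\|_F\le Cd$. By \eqref{eq:bartlett}, $\dot G\bT=FT_r$. For $u\in\R^M$, integration by parts and \eqref{eq:TH} give
\[
\E_\cF\,u'X'g/\sqrt M=\tr(T_u'\dot G_*\bT),\qquad \tr(T_u'FT_r)=u'\Lambda r .
\]
Using \eqref{eq:basic}, we conclude that
\begin{equation}\label{eq:mean}
|\E_\cF X'g/\sqrt M-\Lambda r|\le Cd .
\end{equation}

\emph{Step 3: variances.} The spikes are independent given $(\cF,e)$. The Efron--Stein inequality \cite{blm} and \eqref{eq:poinc} yield
\[
\Var_\cF f(n,e)\le\tfrac14\E_\cF\sum_t(\partial_tf)^2+\E_\cF\big|\nabla_e\E_\cF[f|e]\big|^2 .
\]
Put $\bar g=g-\E_\cF g$. For $\cF$-measurable matrices $A$ we obtain
\begin{equation}\label{eq:var}
\Cov_\cF g\preceq C\beta\Id,\qquad \Var_\cF(\bar g'Ae)\le C\beta\|A\|_F^2,\qquad \Var_\cF\big((g^a)'Ag^c\big)\le C\beta N\|A\|^2 .
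\end{equation}
The first bound is immediate from Lemma~\ref{lem:score}. In the second, the discrete term is $|(\partial g)'Ae|^2\le C|Ae|^2$. The gradient is $A'(G-\E_\cF G)+\bT'(\nabla G)'Ae$, whose first summand is controlled by the first bound. In the third, $\partial_tf$ is a signed sum of $(\partial_tg^a)'Ag^c$, $(g^a)'A\partial_tg^c$ and $(\partial_tg^a)'A\partial_tg^c$, so $\sum_t(\partial_tf)^2\le CN\|A\|^2$. As for $G$, it follows that
\begin{equation}\label{eq:lipquad}
\E[(g^a)'Ag^c\mid z,\hat z^1,\hat z^2]\ \text{ is $C\sqrt N\|A\|$-Lipschitz for fixed $A$},
\end{equation}
which bounds the gradient term.

\emph{Step 4: conditioning.} Let $\Pi$ be the projection onto the row space of $\bT$, let $e^\circ$ be an independent copy of $e$, and set $\tilde e=(\Id-\Pi)e+\Pi e^\circ$. Then $\tilde e$ is standard Gaussian and independent of $(\cF,g^1,g^2)$. The $i$th entry of $X'\bar g$ is
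\[
\bar g'E_i\tilde e+\bar g'E_i\Pi e-\bar g'E_i\Pi e^\circ .
\]
The first and last terms have conditional mean zero, so the middle term has conditional mean $(\E_\cF X'g)_i$. By \eqref{eq:var} and \eqref{eq:basic}, the conditional variances of the last two terms, summed over $i$, are at most $C\beta\sum_i\|E_i\Pi\|_F^2\le C\beta IN$. The expectation of this bound is $o(M^2)$. Replacing $\bar g$ by $g$ in $X'\bar g$ and in the first term costs at most $CM\E d^2=o(M^2)$ in mean square. With \eqref{eq:mean}, this proves
\begin{equation}\label{eq:rep}
\sum_j\E|b_j-\Lambda\theta_j-H_g\tilde e^j|^2=o(M).
\end{equation}

\emph{Step 5: the noise.} Stack $H_{g^1}$ and $H_{g^2}$ into $H$. Let $\bar\Lambda$ be the mean of $HH'$ when $(z,\hat z^1,\hat z^2)\sim\cN(0,\Gamma)$ and $n\sim p(\cdot|z)$. Its diagonal blocks are $\Lambda^1$ and $\Lambda^2$. Each entry of $HH'$ has the form $(g^a)'Ag^c$ with $\|A\|\le1/M$. So \eqref{eq:var} gives
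\[
\E\|HH'-\E_\cF HH'\|_*\le C\big(I^3N\log M/M^2\big)^{1/2}=o(I).
\]
For $\|A_0\|\le1$, the quantity $\tr(A_0HH')$ is a sum of four such forms with $\|A\|\le I/M$, by \eqref{eq:basic}. Duality and \eqref{eq:lipquad} give $\|\E_\cF HH'-\bar\Lambda\|_*\le CI\sqrt N\,d/M$. Thus $\E\|HH'-\bar\Lambda\|_*=o(I)$, which contains the second assertion.

Write $H=(HH')^{1/2}O$ with $OO'=\Id$, and set $(\zeta_j^1,\zeta_j^2)=\bar\Lambda^{1/2}O\tilde e^j$. Given $(\cF,g^1,g^2)$, these pairs are i.i.d.\ $\cN(0,\bar\Lambda)$. By \eqref{eq:ps}, $\sum_j\E|H\tilde e^j-\bar\Lambda^{1/2}O\tilde e^j|^2=o(JI)$. Together with \eqref{eq:rep}, this proves the first assertion.
\end{IEEEproof}

\begin{prop}\label{prop:se}
Run the RC-PPF, allowing each $b_k$ to be perturbed by a function of the data so far with mean square norm $o(M)$. There are vectors $Y_k$, not depending on the perturbations, such that $(\Omega_j,Y_{1,j},\dots,Y_{R,j})$ are i.i.d.\ copies of the channel model and $\E|b_k-Y_k|^2=o(M)$. In block $k$, with $r=\theta-m_k$ and $a_k=J\tr(\Lambda_kV_k)$,
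\begin{gather}
\E|r|^2=Mv_k+o(M),\qquad \E\|T_rT_r'-\Sigma\|_*=o(M),\label{eq:se1}\\
\E g'(z-\hat z)=a_k+o(M),\qquad \E g'\Sigma g=a_k+o(M).\label{eq:se2}
\end{gather}
Equation \eqref{eq:se2} persists if the entries of $\hat z$ are rounded to multiples of $1/M$.
\end{prop}

\begin{IEEEproof}
Suppose $Y_1,\dots,Y_{k-1}$ have been constructed, and let $\tilde m=\E[\theta|Y_1,\dots,Y_{k-1}]$. Posterior means are Lipschitz, so $\E|m_k-\tilde m|^2=o(M)$. Regard \eqref{eq:field} as a function $b(m)$ of the estimate. Lemma~\ref{lem:score} gives
\begin{equation}\label{eq:replace}
|b(m_k)-b(\tilde m)|\le C(1+\|X\|^2/M)\,|m_k-\tilde m| .
\end{equation}
The two factors are independent, so by Lemma~\ref{lem:op} the right side has mean square $o(M)$. Apply Lemma~\ref{lem:block} to $\tilde m$, and put $Y_k=\Lambda_k\theta+\zeta$. This completes the induction.

By \eqref{eq:basic}, Lemma~\ref{lem:score} and the Cauchy--Schwarz inequality, replacing $m_k$ by $\tilde m$ or rounding $\hat z$ changes the expectations in \eqref{eq:se1}--\eqref{eq:se2} by $o(M)$. We may therefore take $m_k=\tilde m$, and \eqref{eq:se1} follows from Lemma~\ref{lem:block}. Next, $g'(z-\hat z)=r'(b-\Lambda\tilde m)$ has expectation $\E r'(\Lambda r+\zeta)+o(M)=a_k+o(M)$. Finally, $\Sigma-\E T_rT_r'$ has bounded norm and $o(N)$ nonzero rows, and $g$ has bounded entries. So $g'\Sigma g=J\tr(VH_gH_g')+o(M)$ by \eqref{eq:TH}, and Lemma~\ref{lem:block} gives the last claim.
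\end{IEEEproof}

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

Clip the stimulus at $\pm M$, and store all numbers to precision $M^{-3}$. By Lemma~\ref{lem:score}, this perturbs each $b_k$ within the tolerance of Proposition~\ref{prop:se}. For large $M$ the stored numbers are at most $M^3$ in magnitude, so each takes $O(\log M)$ bits. Part (i) now follows from \eqref{eq:se1}.

For (ii) and (iii), run the given filter alongside the RC-PPF, with each $b_k$ rounded to multiples of $1/M$. In this appendix $\hat z$ denotes $Xm_k/\sqrt M$ rounded in the same way, and $g=g_k(n,\hat z)$. By Proposition~\ref{prop:se} and $|\nabla\log\bar p|\le\sqrt N$, the choice of rounding affects the statements only through their $o(\cdot)$ terms.

Let $\cD_k$ consist of the vector $e$ and all spikes of block $k$, and let
\[
W_k=(Z_{t_k},b_k,n,\hat z).
\]
Let $\cG_k$ consist of the seed, all boundary variables, and $W_1,\dots,W_{k-1}$. Then $e$ is independent of $(\Omega,\cG_k)$, the measure $\pi_k$ is determined by $\cG_k$, and everything either filter does in block $k$ is determined by $(\cG_k,\cD_k)$. Since $\E|b_k|^2+\E|\hat z|^2=O(M)$,
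\begin{equation}\label{eq:entropy}
\En(W_k)=O(\epsilon JM),\qquad\text{where}\quad\epsilon=\frac{S+M\log M}{JM}\to0 .
\end{equation}
We measure what the two filters together know beyond $\pi_k$ by
\[
\kappa_k=\frac1M\E\,\KL\big(\mathrm{law}(\Omega|\cG_k)\,\big\|\,\pi_k\big).
\]
Then $\kappa_1=0$, and the chain rule gives
\begin{equation}\label{eq:chain}
M(\kappa_{k+1}-\kappa_k)=\MI(\Omega;W_k|\cG_k)-\E\log\frac{d\pi_{k+1}}{d\pi_k}(\Omega).
\end{equation}

Fix $k$ and drop it from $\cG,\cD,W$. Put $\nu=\mathrm{law}(\Omega|\cG,W)$ and $\nu_\cD=\mathrm{law}(\Omega|\cG,\cD)$. Each spike carries at most $\log2$ nats, so for large $M$
\begin{equation}\label{eq:klD}
\E\,\KL(\nu_\cD\|\pi_k)=M\kappa_k+\MI(\Omega;\cD|\cG)\le M(\kappa_k+\delta_k).
\end{equation}
Let $\iota_k=\E\log\big(p(n|z)/\bar p(n|\hat z)\big)$. There are $o(M)$ unused bins, and $\bar p(\cdot|\hat z)$ is a distribution determined by $(\cG,e)$. Hence
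\begin{equation}\label{eq:total}
\MI(\Omega;\cD|\cG)\le\iota_k+o(M).
\end{equation}

The following key lemma bounds from below the information that is lost when $\cD$ is replaced by $W$. High moments were used to pay for memory states in \cite{raz,ssv}, and many nearly orthogonal replicas were used to strengthen concentration by Subag \cite{subag}. We combine these ideas with log-concavity, which gives the exact constant, and we treat the whole block at once, so that independence between bins is not needed.

\begin{lemma}\label{lem:forget}
$\MI(\Omega;\cD|\cG,W)\ge\iota_k-\frac12a_k-C\delta_k(\kappa_k+\delta_k)M-o(M)$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a test function.} The message $W$ determines the function
\[
f(y)=\frac{p(n|y)}{\bar p(n|\hat z)}\exp\Big(-g'(y-\hat z)+\tfrac12g'\Sigma g\Big),\qquad y\in\R^N .
\]
By \eqref{eq:se2}, $\E\log f(z)=\iota_k-\frac12a_k+o(M)$. For every $u\in\R^N$, a Gaussian change of measure gives
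\begin{equation}\label{eq:shift}
\E_\xi f(u+\Sigma^{1/2}\xi)=\frac{\bar p(n|u-\Sigma g)}{\bar p(n|\hat z)}\,e^{-g'(u-\Sigma g-\hat z)}\le1,
\end{equation}
because the concave function $\log\bar p(n|\cdot)$ lies below its tangent plane at $\hat z$.

\emph{Step 2: replicas.} Let $L=\lceil\sqrt\epsilon\,J\rceil$. For $\theta^1,\dots,\theta^L\in\R^M$, let $\Gamma$ be the $LN\times LN$ matrix with blocks $T_{\theta^a}T_{\theta^c}'$, and put $\Theta=(\Id_L\otimes\Sigma-\Gamma)_+$. For fixed $f$ and a standard Gaussian vector $e^\circ$, we claim that
\begin{equation}\label{eq:moment}
\E_{e^\circ}\prod_{a=1}^Lf(T_{\theta^a}e^\circ)\le e^{\tr\Theta/8}.
\end{equation}
Let $\Phi=f^{\otimes L}$, and take independent $y\sim\cN(0,\Gamma)$ and $\tilde y\sim\cN(0,\Theta)$. The left side of \eqref{eq:moment} is $\E\Phi(y)$. By \eqref{eq:hess} and Jensen's inequality, $\E_{\tilde y}\Phi(y+\tilde y)\ge\Phi(y)e^{-\tr\Theta/8}$. Since $\Gamma+\Theta\succeq\Id_L\otimes\Sigma$, the vector $y+\tilde y$ is distributed as an $\cN(0,\Id_L\otimes\Sigma)$ vector plus an independent shift. Hence $\E\Phi(y+\tilde y)\le1$ by \eqref{eq:shift}, which proves the claim.

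Given $\cG$, each value of $W$ determines both $f$ and $\nu$, and so defines a function
\[
\mathcal U_W(e^\circ)=\int e^{-\tr\Theta/8}\prod_{a=1}^Lf(T_{\theta^a}e^\circ)\,d\nu^{\otimes L}.
\]
Its Gaussian mean is at most one by \eqref{eq:moment}. Although $W$ depends on $e$, we can sum over its possible values $\mathsf w$:
\[
\E\log\mathcal U_W(e)-\En(W|\cG)=\E\log\big(\mathbb P(W|\cG)\,\mathcal U_W(e)\big)\le\log\E\sum_{\mathsf w}\mathbb P(\mathsf w|\cG)\,\mathcal U_{\mathsf w}(e)\le0 .
\]
Now draw the $L$ replicas independently from $\nu_\cD$. Each has the same joint law with $(\cG,\cD)$ as the true parameter. Apply \eqref{eq:dv} to $\nu_\cD^{\otimes L}$ and $\nu^{\otimes L}$, take expectations, and divide by $L$:
\begin{equation}\label{eq:replica}
\MI(\Omega;\cD|\cG,W)=\E\,\KL(\nu_\cD\|\nu)\ge\E\log f(z)-\frac{\E\tr\Theta}{8L}-\frac{\En(W)}L .
\end{equation}
The last term is $O(\sqrt\epsilon M)=o(M)$ by \eqref{eq:entropy}.

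\emph{Step 3: the covariance defect.} Put $r=\theta-m_k$ and $\Psi=\E_{\nu_\cD}T_r'T_r$. By \eqref{eq:basic} and \eqref{eq:se1}, $\E\tr\Psi\le CN$. Let $\lambda=(LJ)^{-1/2}$. Let $P$ be the projection onto the span of the rows of $T_{m_k}$ and the eigenvectors of $\Psi$ with eigenvalue above $\lambda$, and let $P^\perp=\Id-P$. Then $P$ is determined by $(\cG,\cD)$, and
\[
T_{m_k}P^\perp=0,\qquad \rank P\le N+\tr\Psi/\lambda,\qquad \|P^\perp\Psi P^\perp\|\le\lambda .
\]
Write $T^a=T_{\theta^a-m_k}$. The matrix $\Gamma$ dominates the matrix with blocks $T^aP^\perp(T^c)'$. The map $A\mapsto\tr A_+$ is monotone and is bounded by $\|A\|_*$. Separating diagonal and off-diagonal blocks, we get
\[
\tr\Theta\le\sum_a\|\Sigma-T^a(T^a)'\|_*+\sum_a\|T^aP\|_F^2+\Big(LN\sum_{a\ne c}\|T^aP^\perp(T^c)'\|_F^2\Big)^{1/2}.
\]
The first sum has expectation $o(LM)$ by \eqref{eq:se1}. For $a\ne c$, the conditional mean of $\|T^aP^\perp(T^c)'\|_F^2$ is $\tr\big((P^\perp\Psi P^\perp)^2\big)\le\lambda\tr\Psi$. So the last term has expectation at most $CLN\sqrt{L\lambda}=CLN(L/J)^{1/4}=o(LM)$.

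For the middle sum, write $\|T_rP\|_F^2=r'Ar$. By \eqref{eq:basic}, $0\preceq A\preceq(N/M)\Id$ and $\tr A=\sum_i\|E_iP\|_F^2/M\le\rank P/J$. Lemma~\ref{lem:transport}, applied conditionally on $(\cG,\cD)$, and \eqref{eq:klD} give
\[
\E\|T^aP\|_F^2\le4B^2N(\kappa_k+\delta_k)+\frac{CN}J\Big(1+\frac1\lambda\Big)\le C\delta_k(\kappa_k+\delta_k)M+o(M),
\]
since $1/(\lambda J)=\sqrt{L/J}\to0$. Substitution in \eqref{eq:replica} proves the lemma.
\end{IEEEproof}

Since $W$ is determined by $(\cG,\cD)$, we have $\MI(\Omega;\cD|\cG)=\MI(\Omega;W|\cG)+\MI(\Omega;\cD|\cG,W)$. By \eqref{eq:total} and Lemma~\ref{lem:forget},
\begin{equation}\label{eq:kept}
\MI(\Omega;W|\cG)\le\tfrac12a_k+C\delta_k(\kappa_k+\delta_k)M+o(M).
\end{equation}

We next show that the RC-PPF gains almost this much. The gradient of $\log(d\pi_{k+1}/d\pi_k)(\Omega)$ in each $b_i$ has norm at most $|\Omega|$ plus the norms of the means of $\pi_k$ and $\pi_{k+1}$. These means are Lipschitz in the $b_i$, and have mean square $O(M)$ when $b_i=Y_i$. By Proposition~\ref{prop:se}, replacing each $b_i$ by $Y_i$ changes the expectation in \eqref{eq:chain} by $o(M)$. After this replacement it equals $J\mathcal I$, where $\mathcal I=\MI(\theta_{k,1};Y_{k,1}|Y_{1,1},\dots,Y_{k-1,1})$.

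Apply \eqref{eq:immse} conditionally, with $a=\Lambda_k^{1/2}\theta_{k,1}$ and $0\le u\le1$. The mean square error at $u=0$ is $\tr(\Lambda_kV_k)$. By Lemma~\ref{lem:transport}, it decreases by at most $2B^2\|\Lambda_k\|\mathcal I$ on this interval. Hence
\[
\tfrac12\tr(\Lambda_kV_k)-B^2\|\Lambda_k\|\mathcal I\le\mathcal I\le\tfrac12\tr(\Lambda_kV_k)\le C\delta_kI,
\]
and therefore
\begin{equation}\label{eq:gain}
\E\log\frac{d\pi_{k+1}}{d\pi_k}(\Omega)\ge\tfrac12a_k-C\delta_k^2M-o(M).
\end{equation}
Equations \eqref{eq:chain}, \eqref{eq:kept} and \eqref{eq:gain} give $\kappa_{k+1}\le(1+C\delta_k)\kappa_k+C\delta_k^2+o(1)$. Since $\sum_k\delta_k=Kw$,
\begin{equation}\label{eq:kappa}
\kappa_k\le C\Delta+o(1)\qquad\text{for all }k\le R+1 .
\end{equation}

\emph{Proof of (ii).} Let $m^*=\E[\theta|\cG,\cD]$. By Lemma~\ref{lem:transport} and \eqref{eq:klD}, $\E|m^*-m_k|^2\le2B^2M(\kappa_k+\delta_k)$. Both $m_k$ and $\widehat\omega_t$ are determined by $(\cG,\cD)$, so
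\begin{align*}
\E|\widehat\omega_t-\theta|^2&=\E|\theta-m_k|^2-\E|m^*-m_k|^2+\E|\widehat\omega_t-m^*|^2\\
&\ge\E|\theta-m_k|^2+\tfrac12\E|\widehat\omega_t-m_k|^2-2\E|m^*-m_k|^2 .
\end{align*}
Now use \eqref{eq:se1} and \eqref{eq:kappa}.

\emph{Proof of (iii).} Let $\mathcal L^\circ=\sum_t\E\log p(n_t|z_t)$. Then $\mathcal L^\circ-\mathcal L_{\textup{RC-PPF}}=\sum_k\iota_k+o(M)$. The product of the given filter's forecasts over block $k$ is a distribution for the spikes of that block, determined by $(\cG_k,e)$. Hence $\mathcal L^\circ-\mathcal L\ge\sum_k\MI(\Omega;\cD_k|\cG_k)$. By \eqref{eq:chain}, \eqref{eq:gain} and Lemma~\ref{lem:forget},
\[
\MI(\Omega;\cD_k|\cG_k)\ge\iota_k+M(\kappa_{k+1}-\kappa_k)-C\delta_k(\kappa_k+\delta_k)M-o(M).
\]
Sum over $k$, and use $\kappa_{R+1}\ge0=\kappa_1$ and \eqref{eq:kappa}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

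We first record properties of the scalar functions in \eqref{eq:ode}. Raising some $\tau_l$ by $u$ amounts to adding an observation that carries at most $Cu$ nats. By Lemma~\ref{lem:transport}, $\mmse_i$ is therefore Lipschitz. It is positive, because every posterior is equivalent to the prior. Its derivative in $\tau_i$ is minus the mean of the squared posterior variance \cite{gwsv}, hence at most $-\mmse_i^2$.

In the scalar latent model, $|\partial_{\hat z}^l\bar p|\le C_l\bar p$ for every $l$, because the same bound holds for $p$. Also $\partial_v\bar p=\frac12\partial_{\hat z}^2\bar p$. Thus $\sum_n(\partial_{\hat z}\bar p)^2/\bar p$ has a bounded derivative in $v$ and a bounded second derivative in $\hat z$. Its mean under $\cN(0,\sigma_i^2-v)$ is $\gamma_i(v)$, which is therefore Lipschitz.

The function $\gamma_i$ is also positive and strictly decreasing. For $\tilde v<v$, couple the two latent models by inserting $\tilde z=\hat z+\cN(0,v-\tilde v)$ between $\hat z$ and $z$. The score at level $v$ is the conditional mean, given $(n,\hat z)$, of the score at level $\tilde v$. The latter is a nonconstant continuous function of $\tilde z$, and $\tilde z$ has a positive conditional density. So Jensen's inequality is strict.

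\emph{Proof of (i).} By \eqref{eq:scalar}, the recursion \eqref{eq:chan}--\eqref{eq:score} is, up to $o(1)$, the Euler scheme for \eqref{eq:ode}. The right side of \eqref{eq:ode} is bounded and Lipschitz, so the error in the $\tau_i$ at grid points is at most $C\Delta+o(1)$. For the block containing $\lfloor\alpha M\rfloor$, this gives $|v_k-v(\alpha)|\le C(\delta_k+\Delta)+o(1)$. Since $\Sigma_k$ is diagonal, each entry of $g$ can be computed when its spike arrives, and no run is stored. The filter then uses $C_0M\log M$ bits, with $C_0$ independent of the grid. Apply Theorem~\ref{thm:opt} and refine the grid.

\emph{Proof of (ii).} Let $\alpha$ lie in window $i$, let $\alpha^-=(i-1)w$, and take $\delta>0$ small. Choose a grid that contains $\alpha$, has $\mathcal A=(\alpha^-,\alpha^-+\delta]$ as one block, and has all other steps at most $\delta^2$. Then $\Delta=O(\delta^2)$. Let $\mathcal B$ be the set of blocks after $\mathcal A$ and up to $\alpha$.

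Run two copies of the RC-PPF. The first processes the blocks in order. The second stores $\mathcal A$, processes $\mathcal B$, and then processes $\mathcal A$. The parameter is the same on all these blocks, so the second copy follows the Euler scheme with its steps permuted. Let $b^1,b^2$ be the vectors \eqref{eq:field} that the two copies compute from $\mathcal A$. Up to $O(\delta^2)+o(1)$, the corresponding matrices are
\[
\Lambda^1=\delta\,\gamma_i(v(\alpha^-))\,\Id,\qquad \Lambda^2=\delta\,\gamma_i(v(\alpha))\,\Id,
\]
where $v(\alpha^-)$ is the initial value in window $i$. By the monotonicity established above, $c_1=\gamma_i(v(\alpha))-\gamma_i(v(\alpha^-))>0$. Our estimate is the posterior mean computed from the record of the \emph{first} copy at time $\alpha$, with $(b^1,\Lambda^1)$ replaced by $(b^2,\Lambda^2)$.

We must check that this mixed record behaves like independent Gaussian observations. Let $\cF_0$ be generated by $\Omega$ and by the block randomness and auxiliary variables used before $\mathcal A$. Construct the coupling of Proposition~\ref{prop:se} for the second copy through $\mathcal B$. Then apply Lemma~\ref{lem:block} to $\mathcal A$, with the coupled estimates $\tilde m$ of both copies, and with $\cF$ containing $\cF_0$ and the randomness of $\mathcal B$. The resulting pair $(\zeta^1,\zeta^2)$ is independent of $\cF$. Consequently the randomness of $\mathcal B$ is independent of $(\cF_0,\zeta^1,\zeta^2)$.

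We can therefore continue the coupling for the first copy through $\mathcal B$, with new auxiliary variables, starting from the $\sigma$-field generated by $(\cF_0,\zeta^1,\zeta^2)$. The two factors in \eqref{eq:replace} may now be dependent. However, $|m_k-\tilde m|^2\le CM$, so Lemma~\ref{lem:op} and the Cauchy--Schwarz inequality still give a mean square of $o(M)$. The noises obtained for $\mathcal B$ are independent of $(\cF_0,\zeta^2)$, as required.

Up to a mean square error $o(M)$, the mixed record thus consists of independent Gaussian observations of the coefficients. Up to $O(\delta^2)+o(1)$, their total precisions are $\tau_1,\dots,\tau_{i-1}$ and $\tau_i(\alpha)+c_1\delta$. For small $\delta$, the error of the estimate is at most
\begin{equation}\label{eq:better}
v(\alpha)-\tfrac12c_1v(\alpha)^2\delta+C\delta^2+o(1).
\end{equation}

It remains to count bits. Round the stored stimulus of $\mathcal A$ to the nearest multiple of $\delta^2$, giving a matrix $\check X$. The rounding errors are i.i.d., symmetric and bounded by $\delta^2$. The resulting change in $b^2$ is at most
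\[
C\|X-\check X\|\big(1+\|X\|/\sqrt M\big),
\]
whose $L^2$ norm is at most $C\delta^2\sqrt M$ by Lemma~\ref{lem:op}. The posterior mean is bounded and Lipschitz, so \eqref{eq:better} persists with a larger $C$.

At most $\delta JM$ stimulus values are stored. With probability tending to one, their sum of squares is at most $2\delta JM$. If it is larger, the filter abandons the computation and outputs zero, which costs $o(1)$. Counting lattice points in a ball shows that the rounded values need at most $C\delta\log(1/\delta)JM$ bits. The rest of the state takes $O(M\log M)=o(JM)$ bits. For sufficiently small fixed $\delta$, the total is below $cJM$ and the limit of \eqref{eq:better} is below $v(\alpha)$. \hfill$\blacksquare$

\end{document}
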